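\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}

\title{Exact large deviations for the free energy\\ of disordered pinning models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the true size of the probabilities that concentration inequalities bound in the disordered pinning model. The inter-arrival law is positive and regularly varying with index $-(1+\alpha)<-1$, and the disorder is i.i.d., non-constant, with $\E e^{\beta|\eta|}<\infty$. Let $\Lambda(t)$ be the growth rate of the moment of order $t$ of the partition function without its last weight. In the localized phase $\Lambda$ is analytic and strictly convex in the interior of its domain, which contains all negative $t$, and the corresponding deviations have Bahadur--Rao asymptotics. In the delocalized phase $\Lambda$ vanishes up to a threshold $t_c$. When $t_c$ is interior to the domain, we find the singularity there up to constants. Its exponent is $\max\{1,1/((1+\alpha)t_c-1)\}$, and so can vary continuously with the parameters.
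\end{abstract}

%%%%%%% section
\section{Introduction}

Let $\tau=(\tau_j)_{j\geq 0}$ be a renewal process with $\tau_0=0$, law $\mathbf P$ and expectation $\mathbf E$. We suppose that $K(n)=\mathbf P(\tau_1=n)$ is positive for every $n\geq1$ and regularly varying with index $-(1+\alpha)$, where $\alpha>0$. We allow $\sum_nK(n)<1$. Let $(\eta_k)_{k\geq1}$ be non-constant i.i.d. random variables, with law $\P$ and expectation $\E$. We fix $\beta>0$ such that $\E e^{\beta|\eta_1|}<\infty$. These assumptions hold throughout the paper.

For $h\in\R$ put $w_k=e^{\beta\eta_k+h}$, and write $w$ for $w_1$. The partition function of the pinning model is
\begin{equation}
Z_n=\mathbf E\Big[\mathbf 1_{\{n\in\tau\}}\prod_{k\in\tau\cap[1,n]}w_k\Big]=w_nW_n .
\end{equation}
The factor $w_n$ is independent of $W_n$ and has no effect on the polymer measure. We remove it because $W_n\geq K(n)$ has all its negative moments finite. Almost surely $\frac1n\ln Z_n$ converges to the free energy $F\geq0$, and there is a finite $h_c$ such that $F>0$ exactly when $h>h_c$. The model is called localized if $h>h_c$ and delocalized if $h<h_c$. See \cite{G} for this background.

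Using a martingale inequality from \cite{LW}, Watbled \cite{W} bounded the moments $\E Z_n^t$ for $t\in[-1,1]$. She deduced that, for an explicit constant $K_0$,
\begin{equation}\label{watbled}
\P\big(\pm(\ln Z_n-\E\ln Z_n)>nx\big)\leq
\begin{cases}
e^{-nx^2/(4K_0)}&\text{if }0<x\leq 2K_0,\\
e^{-n(x-K_0)}&\text{if }x>2K_0.
\end{cases}
\end{equation}
The rate in this bound is a parabola continued by straight lines, in both phases and for both signs. We ask what the true rate is, and whether it has straight pieces. Set $t_+=\sup\{t:\E w^t<\infty\}\geq1$ and
\begin{equation}\label{defLambda}
\Lambda(t)=\Lambda(t,h)=\lim_{n\to\infty}\frac1n\ln\E W_n^t,
\qquad J(x)=\sup_{t\in\R}\,(tx-\Lambda(t)).
\end{equation}

\begin{thm}\label{ldp}
The limit $\Lambda(t)\in(-\infty,\infty]$ exists for all $t\in\R$ and is finite for $t<t_+$. The sequence $\frac1n\ln W_n$ satisfies a large deviation principle with speed $n$ and rate function $J$. Moreover:
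\begin{enumerate}
\item[(i)] if $h>h_c$, then $\Lambda$ is strictly increasing on $(-\infty,t_+)$;
\item[(ii)] if $h\leq h_c$, there is $t_c=t_c(h)\in[\frac1{1+\alpha},t_+]$ such that $\Lambda$ vanishes on $(-\infty,t_c)$ and is strictly increasing on $(t_c,t_+)$.
\end{enumerate}
\end{thm}

The large deviation principle is a soft consequence of approximate additivity. The substance of the theorem is in (i) and (ii). If $\P(w\leq1)>0$, the environment can delocalize the polymer at a finite exponential cost, so $\Lambda$ is bounded below. One could then expect the negative moments to freeze, that is, $\Lambda$ to be constant near $-\infty$. By (i) this never happens in the localized phase.

The number $\mu=-\Lambda(-1)$ governs the longest excursion of the polymer and is known to be positive exactly when $h>h_c$; see Giacomin and Toninelli \cite{GT} and Giacomin and Zamparo \cite{GZ}. A central limit theorem for $\ln Z_n$ in the localized phase is proved in \cite{GT}. The large deviation results of \cite{dHZ,GZ2} concern the polymer in a fixed typical environment, rather than the environment itself. Our second result gives the exact form of \eqref{watbled}. We put $t_c=-\infty$ when $h>h_c$.

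\begin{thm}\label{exact}
On $(t_c,t_+)$ the function $\Lambda$ is real analytic and $\Lambda''>0$. There is a positive analytic function $\Gamma$ on this interval such that, for each $t\in(t_c,t_+)$ and some $c>0$,
\begin{equation}\label{quasi}
\E W_n^z=\Gamma(z)\,e^{n\Lambda(z)}\big(1+O(e^{-cn})\big)
\end{equation}
uniformly for $z$ in a complex neighbourhood of $t$. If moreover $t\neq0$ and $x=\Lambda'(t)$, then
\begin{equation}\label{BR}
\P\big(\operatorname{sgn}(t)(\ln W_n-nx)\geq0\big)\sim
\frac{\Gamma(t)}{|t|\sqrt{2\pi n\Lambda''(t)}}\;e^{-nJ(x)} .
\end{equation}
When $\E w^t<\infty$, \eqref{BR} also holds for $Z_n$, with $\Gamma(t)\E w^t$ in place of $\Gamma(t)$.
\end{thm}

Formula \eqref{BR} has the form found by Bahadur and Rao \cite{BRao} for sums of independent variables, but it needs no non-lattice assumption: it holds for two-valued disorder. In the localized phase it follows that $J(F+x)\sim x^2/(2\Lambda''(0))$, and that $J$ has no straight piece to the left of $F$.

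In the delocalized phase a straight piece can occur. Our last result says exactly when. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

\begin{thm}\label{sing}
Let $h<h_c$ and suppose that $t_c=t_c(h)<t_+$. Then $\gamma=(1+\alpha)t_c>1$. With $\Phi(\lambda)=\sum_{n\geq1}K(n)^{t_c}(1-e^{-\lambda n})$, we have, as $u\downarrow0$,
\begin{equation}\label{singeq}
\Phi\big(\Lambda(t_c+u,h)\big)\asymp u
\qquad\text{and}\qquad
\Phi\big(\Lambda(t_c,h+u)\big)\asymp u .
\end{equation}
In particular, $J(x)=t_cx$ on a non-trivial interval $[0,x_c]$ if and only if $\sum_nnK(n)^{t_c}<\infty$.
\end{thm}

For instance, if $K(n)\asymp n^{-1-\alpha}$, then
\begin{equation}
\Lambda(t_c+u)\asymp
\begin{cases}
u^{1/(\gamma-1)}&\text{if }\gamma<2,\\
u/\ln(1/u)&\text{if }\gamma=2,\\
u&\text{if }\gamma>2,
\end{cases}
\end{equation}
and in the first case $J(x)-t_cx\asymp x^{1/(2-\gamma)}$ as $x\downarrow0$. In the range of the theorem, $t_c(h)$ is continuous and strictly decreasing (Lemma \ref{curve}).

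For Gaussian disorder the condition $t_c<t_+$ always holds, since $\Lambda(t)\geq\ln\E(K(1)w)^t$ for $t>0$. Also $t_c(h)\to\infty$ as $h\to-\infty$. Suppose in addition that $\alpha<1$ and that the annealed critical point $h_a$ is below $h_c$, as it is for $\alpha>1/2$ \cite{DGLT}. Then $t_c(h_a)=1$, where we recover the annealed exponent $1/\alpha$, and all three regimes occur as $h$ decreases from $h_a$.

Moments of order $t\in(\frac1{1+\alpha},1)$ were used in \cite{T,DGLT} to obtain bounds on $h_c$. The factor $1+\alpha$ also appears in the rare stretch strategy of \cite{BG,GTs} and in the variational formula for $h_c$ of \cite{CdH}. Monthus \cite{Mon} studied large deviations of the free energy within a non-rigorous strong disorder approximation. We know of no earlier proof of analyticity in $t$, of \eqref{BR}, or of the exponents \eqref{singeq} at non-integer order.

Section 2 collects deterministic inequalities. In Section 3 we prove Theorem \ref{ldp} by a rare stretch construction under a tilted law of the environment. In Section 4 we prove Theorem \ref{exact} by establishing a spectral gap for a transfer operator. In Section 5 we derive Theorem \ref{sing} from two-sided differential inequalities.

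%%%%%%% section
\section{Cutting the partition function}

The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on $K$. Let $\kappa=2+\alpha$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, for every $\eps>0$ the ratio $K(n)/K(m)$ lies between constant multiples of $(m/n)^{1+\alpha\pm\eps}$ when $1\leq m\leq n$. In particular
\begin{gather}
C_0^{-1}(m/n)^\kappa\leq K(n)/K(m)\leq C_0\qquad(1\leq m\leq n),\label{K1}\\
cK(y)K(z)\leq K(y+z)\leq C\min(y,z)^\kappa K(y)K(z)\qquad(y,z\geq1).\label{K2}
\end{gather}

A path is a finite non-empty set of integers, read in increasing order. Let $W(a,b)$ be the sum, over paths from $a$ to $b$, of the product of $K$ over the jumps and of the $w_i$ over the interior points. Put $Z(a,b)=w_bW(a,b)$ and $Z(a,a)=Z_0=1$. For an integer interval $B=(a,b]$ define
\[
U(B)=c_0(1+w_b)W(a,b),\qquad
V(B)=\sum_{k\geq1}\ \sum_{a<a_1<\dots<a_k\leq b}\ \prod_{i=1}^kw_{a_i}\prod_{i=2}^kK(a_i-a_{i-1}),
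\]
and let $U_n=U((0,n])$. Both $U(B)$ and $V(B)$ depend only on the weights in $B$.

\begin{lem}\label{cut}
If $c_0\leq1/2$ is small enough, then for all consecutive non-empty intervals $I,B,I'$,
\begin{gather}
U(I)U(B)\leq U(I\cup B)\leq C\min(|I|,|B|)^\kappa\,U(I)U(B),\label{U1}\\
U(I\cup B\cup I')\leq C\,U(I)\big(|B|^{2\kappa}U(B)+|I|^\kappa\big)U(I'),\label{U2}\\
c_0K(|B|)\leq U(B)\leq\prod_{i\in B}(1+w_i),\qquad V(B)\leq C|B|^{2\kappa}U(B).\label{U3}
\end{gather}
Moreover $cU_n\leq W_{n+1}\leq CU_n$.
\end{lem}

\begin{proof}
Write $I=(a,b]$, $B=(b,b']$ and $I'=(b',a']$. The paths from $a$ to $b'$ through $b$ contribute $w_bW(a,b)W(b,b')$. Insert the point $b$ in the other paths. By \eqref{K2}, they contribute between $c$ and $C\min(|I|,|B|)^\kappa$ times $W(a,b)W(b,b')$. This gives \eqref{U1}, and the case $|B|=1$ gives the last assertion.

In a path from $a$ to $a'$ that meets $B$, each of $b$ and $b'$ can be inserted at cost $C|B|^\kappa$. These paths give the first term of \eqref{U2}. A path that misses $B$ jumps from some $p\leq b$ to some $q>b'$. We use $K(q-p)\leq C_0K(q-b')$ and, if $p<b$, also $1\leq C|I|^\kappa K(b-p)$. Such paths therefore contribute at most $C|I|^\kappa(1+w_b)W(a,b)W(b',a')$, which is the second term.

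The bounds on $U(B)$ in \eqref{U3} are immediate. For the bound on $V(B)$, join each path to the two ends of $B$.
\end{proof}

%%%%%%% section
\section{Absence of freezing: proof of Theorem \ref{ldp}}

By Lemma \ref{cut} we may work with $U_n$ in place of $W_n$. Let $G_n(t)=\E U_n^t$. If $\E(1+w)^t=\infty$, then $G_n(t)=\infty$ for all $n$. Otherwise \eqref{U1} shows that $\ln G_n(t)$ is superadditive for $t\geq0$ and subadditive for $t\leq0$. So $\Lambda(t)$ exists, and it is finite by \eqref{U3}. Iterating the bound $|\ln G_{2n}(t)-2\ln G_n(t)|\leq|t|\ln(Cn^\kappa)$, we get
\begin{equation}\label{finite}
|\ln G_n(t)-n\Lambda(t)|\leq C|t|\ln(2n),\qquad
G_n(t)\geq e^{n\Lambda(t)}\ \text{ if }t\leq0 .
\end{equation}
The function $\Lambda$ is convex. It is non-decreasing because $U_n\geq cn^{-\kappa}$.

\begin{lem}\label{LDP}
The sequence $\frac1n\ln U_n$ satisfies a large deviation principle with rate function $J$.
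\end{lem}

\begin{proof}
The upper bound is that of the G\"artner--Ellis theorem \cite[Theorem 2.3.6(a)]{DZ}, which needs no smoothness. For the lower bound let $\Lambda_\ell=\frac1\ell\ln G_\ell$, let $J_\ell$ be its Legendre transform, and let $\eps_\ell=C\ln(2\ell)/\ell$ with $C$ large. The minimax theorem and \eqref{finite} give
\[
\inf_{|y-x|\leq\eps_\ell}J_\ell(y)=\sup_t\big(tx-\eps_\ell|t|-\Lambda_\ell(t)\big)\leq J(x).
\]
By \eqref{U1}, $\ln U_n$ is within $n\eps_\ell$ of the sum of $\lfloor n/\ell\rfloor$ independent copies of $\ln U_\ell$ and an independent tight remainder. Cram\'er's theorem then yields
\[
\liminf_{n\to\infty}\frac1n\ln\P\big(|\tfrac1n\ln U_n-x|<4\eps_\ell\big)\geq-J(x),
\]
and $\eps_\ell\to0$ as $\ell\to\infty$.
\end{proof}

\begin{lem}\label{nofreeze}
Let $t<t_+$. Suppose that $\Lambda$ equals a constant $\Lambda_*$ on $(-\infty,t]$ and exceeds $\Lambda_*$ on $(t,t_+)$. Then $t\geq1/(1+\alpha)$.
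\end{lem}

\begin{proof}
Suppose that $t<1/(1+\alpha)$. We alternate long stretches where $U$ is small with short blocks where it is large. The freedom in placing the blocks will make $G_n(t)$ too large. This adapts the rare stretch idea of \cite{BG,GTs}.

\emph{The stretches.} Choose $t'<t$ with $t'\leq0$ and $(t-t')(1+\alpha)<1$. By \eqref{finite}, $G_m(t')\geq e^{m\Lambda_*}$. Again by \eqref{finite}, for a large constant $b$ and all $m\geq2$,
\[
\E[U_m^{t'};\,U_m>m^b]\leq m^{-b(t-t')}G_m(t)\leq\tfrac12e^{m\Lambda_*}.
\]
Hence there is $\theta\in(0,1)$ such that, for large $m$,
\begin{equation}\label{stretch}
\E[U_m^t;\,U_m\leq m^b]\geq\tfrac12(c_0K(m))^{t-t'}e^{m\Lambda_*}\geq m^{-\theta}e^{m\Lambda_*}.
\end{equation}

\emph{The blocks.} Let $a=b+2\kappa+1$. Choose $u>0$ with $t+u<t_+$ and $3ua<1-\theta$. Let $y$ be a subgradient of $\Lambda$ at $t+u$. Then $y>0$ and $ty-J(y)=\Lambda(t+u)-uy\geq\Lambda_*-uy$. For an integer $\ell$, define $L$ by $L^a=e^{y\ell/2}$. Lemma \ref{LDP}, applied near $y$, shows that for large $\ell$
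\begin{equation}\label{block}
\E[U_\ell^t;\,U_\ell\geq L^a]\geq e^{\ell(\Lambda_*-3uy/2)}=L^{-3ua}e^{\ell\Lambda_*}.
\end{equation}

\emph{Concatenation.} Let $\mathbf m=(m_1,\dots,m_k)$ be a sequence of multiples of $\ell$ in $[L,2L]$. There are at least $(L/2\ell)^k$ such sequences. Put $n=\sum_j(m_j+\ell)$, and divide $(0,n]$ into consecutive intervals $I_1,B_1,\dots,I_k,B_k$ with $|I_j|=m_j$ and $|B_j|=\ell$. Let $E_{\mathbf m}$ be the event that $U(I_j)\leq m_j^b$ and $U(B_j)\geq L^a$ for all $j$.

On $E_{\mathbf m}$, by \eqref{U1} and \eqref{U3}, every subinterval $B$ of some $I_j$ has $U(B)\leq CL^{b+2\kappa}<L^a$. So among the intervals $(i\ell,(i+1)\ell]\subset(0,n]$, the $B_j$ are exactly those with $U\geq L^a$. The events $E_{\mathbf m}$ with the same $n$ are therefore disjoint.

On $E_{\mathbf m}$ we also have $|I_j|^\kappa\leq U(B_j)$. Applying \eqref{U2} from left to right, and \eqref{U1}, we find
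\[
1\leq \frac{U_n}{\prod_jU(I_j)U(B_j)}\leq(C\ell^{2\kappa})^k .
\]
Independence, \eqref{stretch} and \eqref{block} now give
\[
\sum_{n\leq3kL}e^{-n\Lambda_*}G_n(t)\geq\big(c\,\ell^{-2\kappa|t|-1}L^{1-\theta-3ua}\big)^k .
\]
Since $L$ is exponential in $\ell$, we can fix $\ell$ so that the right side is at least $2^k$. By \eqref{finite} the left side is at most polynomial in $k$, a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{ldp}]
Jensen's inequality gives $\Lambda(t)\geq tF$. If $\Lambda$ is strictly increasing on $(-\infty,t_+)$, then $F\geq-\Lambda(-1)>0$. Otherwise, being convex and non-decreasing, $\Lambda$ is constant on a maximal interval $(-\infty,t_c)$ and strictly increasing on $(t_c,t_+)$. Either $t_c=t_+\geq1$ or Lemma \ref{nofreeze} applies, so $t_c\geq1/(1+\alpha)$. The constant is then $\Lambda(0)=0$, and $F=0$.
\end{proof}

%%%%%%% section
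\section{Exact asymptotics: proof of Theorem \ref{exact}}

We follow the spectral method developed for products of random matrices \cite{LP,HH}. Here the matrices are infinite and do not contract uniformly. Their contraction is controlled by the probability that two polymers avoid each other.

Let $\pi_n$ be the polymer measure with partition function $W_{n+1}$, seen as a law on the sets $A\subset\{1,\dots,n\}$ of interior points. Put
\[
q_n=\pi_n\otimes\pi_n(A\cap A'=\emptyset).
\]
Exponential decay of this probability under $\P$, for $h>h_c$, goes back to \cite{GT}. We need a version valid in atypical environments.

\begin{lem}\label{replica}
For every $x>0$ there are $\ell\geq1$ and $c>0$ with the following property. If $n$ is a multiple of $\ell$ and $w_1,\dots,w_n$ are any positive numbers with $W_{n+1}\geq e^{xn}$, then $q_n\leq3e^{-cn}$.
\end{lem}

\begin{proof}
Divide $(0,n]$ into blocks $B_1,\dots,B_k$ of length $\ell$, and let $y_j=\max(0,\ln U(B_j))$. Let $\cS(A)$ be the set of indices of the blocks that $A$ meets. The sets $A$ with $\cS(A)=S$ have total weight at most $\prod_{j\in S}V(B_j)$, while $W_{n+1}\geq c\prod_jU(B_j)$. So \eqref{U3} gives
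\[
W_{n+1}\leq(2C\ell^{3\kappa})^ke^{\sum_jy_j},\qquad
\pi_n(\cS(A)=S)\leq(C\ell^{3\kappa})^ke^{-\sum_{j\notin S}y_j}.
\]
Fix $\ell$ with $2C\ell^{3\kappa}\leq e^{x\ell/8}$. Then $\sum_jy_j\geq7xn/8$, and $\sum_{j\notin\cS(A)}y_j\geq xn/4$ has probability at most $e^{-xn/8}$. Outside an event of probability $2e^{-xn/8}$, we therefore have
\begin{equation}\label{common}
\sum_{j\in D}y_j\geq xn/4,\qquad\text{where } D=\{j\in\cS(A)\cap\cS(A'):y_j>0\}.
\end{equation}

Let $s_j$ be a site of $B_j$ with the largest weight, and call that weight $m_j$. As $c_0\leq1/2$, we have $U(B_j)\leq\max(1,m_j)^\ell$. Thus $m_j\geq e^{y_j/\ell}>1$ for $j\in D$. By \eqref{K2}, adding $s_j$ to a set that meets $B_j$ but does not contain $s_j$ multiplies its weight by at least $\delta m_j$, where $\delta=c\ell^{-\kappa}\leq1$.

Take a disjoint pair $(A,A')$ and a subset $E\subset D$, and add the points $s_j$, $j\in E$, to both sets. The weight of the pair is multiplied by at least $\prod_{j\in E}\delta^2m_j$. The new pair determines $E$ through its common points, and it arises from at most $3^{|E|}$ disjoint pairs. With $\eps=\delta^2/3$, it follows that
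\[
\sum_{A\cap A'=\emptyset}\pi_n(A)\pi_n(A')\prod_{j\in D}(1+\eps m_j)\leq1 .
\]
Since $1+\eps m_j\geq m_j^\eps\geq e^{\eps y_j/\ell}$, \eqref{common} gives $q_n\leq2e^{-xn/8}+e^{-\eps xn/(4\ell)}$.
\end{proof}

For $j\geq0$ define the sequence $g_j(i)=K(i+j)/K(1+j)$, $i\geq1$. Let $\cX$ be the closed convex hull of the $g_j$ for pointwise convergence. By \eqref{K1}, every $g\in\cX$ satisfies $g(1)=1$ and $C_0^{-1}i^{-\kappa}\leq g(i)\leq C_0$. Hence $\cX$ is compact for the distance $d(g,g')=\sup_i|g(i)-g'(i)|/i$.

Define the linear map $M_wg(i)=g(i+1)+wg(1)K(i)$, and set
\[
M^{(n)}=M_{w_n}\cdots M_{w_1},\qquad N_n(g)=M^{(n)}g(1),\qquad T_ng=M^{(n)}g/N_n(g).
\]
As $M_wg_j$ is a positive combination of $g_{j+1}$ and $g_0$, the map $T_n$ sends $\cX$ to $\cX$.

\begin{lem}\label{contract}
We have $W_{n+1}=K(1)N_n(g_0)$. For all $g,g'\in\cX$ and all positive weights,
\begin{gather*}
(Cn^C)^{-1}\leq N_n(g)/W_{n+1}\leq Cn^C,\qquad
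|\ln N_n(g)-\ln N_n(g')|\leq Cn^Cd(g,g'),\\
d(T_ng,T_ng')\leq Cn^Cq_n\,d(g,g').
\end{gather*}
\end{lem}

\begin{proof}
By induction, $M^{(n)}g(i)=\sum_{A\subset\{1,\dots,n\}}\omega(A;g,i)$. Here $\omega(\emptyset;g,i)=g(n+i)$, and for $A=\{a_1<\dots<a_k\}$,
\[
\omega(A;g,i)=g(a_1)\prod_{j=1}^kw_{a_j}\prod_{j=2}^kK(a_j-a_{j-1})\;K(n+i-a_k).
\]
In particular $\omega(A;K,1)=W_{n+1}\pi_n(A)$. By \eqref{K1}, the ratio $\omega(A;g,i)/\omega(A;K,1)$ is at most $Cn^\kappa$, and it is at least $cn^{-\kappa}$ when $i=1$. For $f=g-g'$ we get in the same way
\[
|\omega(A;f,i)|\leq C\,i\,n^{\kappa+1}d(g,g')\,\omega(A;K,1).
\]
This proves all but the last bound. For that one, write
\[
T_ng(i)-T_ng'(i)=\frac{\sum_{A,A'}\big[\omega(A;f,i)\,\omega(A';g',1)-\omega(A;f,1)\,\omega(A';g',i)\big]}{N_n(g)N_n(g')} .
\]
The intersecting pairs cancel, as one sees by exchanging the parts of $A$ and $A'$ after their first common point. The disjoint pairs contribute at most $Cin^Cd(g,g')W_{n+1}^2q_n$ to the numerator.
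\end{proof}

Consider the Banach algebra of complex Lipschitz functions on $\cX$, with norm $\|f\|=\|f\|_\infty+\operatorname{Lip}(f)$. For $\operatorname{Re}z<t_+$ let
\[
\cL_zf(g)=\E[N_1(g)^zf(T_1g)],\qquad\text{so that}\qquad\cL_z^nf(g)=\E[N_n(g)^zf(T_ng)].
\]
By Lemma \ref{contract}, both $\|\ln N_1-\ln(1+w)\|$ and the Lipschitz constant of $T_1$ are bounded uniformly in $w$. So $\|\cL_z\|$ is locally bounded. Each $\cL_zf(g)$ is holomorphic in $z$, hence $z\mapsto\cL_z$ is holomorphic in operator norm.

We use Hennion's theorem \cite{H} in the following form. Suppose that the unit ball of a Banach space is relatively compact for a weaker norm $|\cdot|$, and that $\cL$ is bounded for both norms. If $\|\cL^nf\|\leq r^n\|f\|+R|f|$ for some $n,r,R$ and all $f$, then the spectrum of $\cL$ in $\{|\zeta|>r\}$ consists of isolated eigenvalues of finite algebraic multiplicity.

\begin{lem}\label{spectral}
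Let $t\in(t_c,t_+)$ and $\rho=e^{\Lambda(t)}$. Then $\rho$ is an algebraically simple eigenvalue of $\cL_t$ with a positive eigenfunction, and the rest of the spectrum lies in a smaller disc. For real $s\neq0$, the spectral radius of $\cL_{t+is}$ is less than $\rho$.
\end{lem}

\begin{proof}
\emph{Quasi-compactness.} By Theorem \ref{ldp}, $x=\frac12(\Lambda(t)-\Lambda(t-1))$ is positive. Lemma \ref{replica} gives, for large multiples $n$ of some $\ell$,
\begin{equation}\label{gap}
\E[W_{n+1}^tq_n]\leq3e^{-cn}\E W_{n+1}^t+e^{xn}\E W_{n+1}^{t-1}\leq\rho^ne^{-c'n}.
\end{equation}
For $z=t+is$, Lemma \ref{contract} gives, with $C$ depending on $z$,
\[
\|\cL_z^nf\|\leq Cn^C\big(\E[W_{n+1}^tq_n]\,\|f\|+\E[W_{n+1}^t]\,\|f\|_\infty\big).
\]
So the spectral radius of $\cL_z$ is at most $\rho$, and Hennion's theorem applies with some $r<\rho$. For $s=0$ the radius equals $\rho$, because $K(1)^t\cL_t^n1(g_0)=\E W_{n+1}^t$.

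\emph{A positive eigenfunction.} Let $f$ be an eigenfunction of $\cL_t$ for an eigenvalue of modulus $\rho$. Then $\cL_t^n|f|\geq\rho^n|f|$, so the resolvent is unbounded as $\zeta\downarrow\rho$ and has a pole at $\rho$. Its leading Laurent coefficient $\Pi$ is a non-zero positive operator. Hence $\phi=\Pi1$ is non-negative, is not identically zero, and satisfies $\cL_t\phi=\rho\phi$.

If $\phi(g)=0$ for some $g$, then $\phi(T_ng)=0$ a.s. For any $g'$, Lemma \ref{contract} then gives
\[
\rho^n\phi(g')=\E\big[N_n(g')^t\big(\phi(T_ng')-\phi(T_ng)\big)\big]\leq Cn^C\E[W_{n+1}^tq_n].
\]
By \eqref{gap} this would force $\phi\equiv0$. So $\min\phi>0$ and $\cL_t^n1\asymp\rho^n$. In particular, no eigenvalue of $\cL_t$ of modulus $\rho$ has a non-trivial Jordan block.

\emph{Eigenvalues of modulus $\rho$.} Suppose that $\cL_{t+is}f=\zeta f$ with $f\neq0$ and $|\zeta|=\rho$. Normalize $\psi=f/\phi$ so that $\psi(g_*)=1=\max|\psi|$ for some $g_*$. The identity $\cL_{t+is}^nf(g_*)=\zeta^nf(g_*)$ says that $(\zeta/\rho)^n$ is the mean of $N_n(g_*)^{is}\psi(T_ng_*)$ under a probability equivalent to $\P$. This variable has modulus at most one, so
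\begin{equation}\label{rigid}
N_n(g_*)^{is}\,\psi(T_ng_*)=(\zeta/\rho)^n
\end{equation}
almost surely. By continuity, \eqref{rigid} holds for all $w_1,\dots,w_n$ in the support of the law of $w$ in $(0,\infty)$.

If $s=0$, then \eqref{rigid}, Lemma \ref{contract} and \eqref{gap} give, along multiples of $\ell$,
\[
\zeta^nf(g)=\E[N_n(g)^t\phi(T_ng)\psi(T_ng)]=\zeta^n\phi(g)+o(\rho^n).
\]
Thus $f=\phi$ and $\zeta=\rho$, which proves the first assertion.

\emph{The case $s\neq0$.} We show that \eqref{rigid} is impossible. The support of $w$ contains some $v$ with $v\sum_nK(n)>1$, since otherwise $W_n\leq1$ and $\Lambda\equiv0$. Let $v'\neq v$ be another point of the support. Choose $a>0$ so that $vK(n)e^{-an}$ is a probability on $n\geq1$, and let $u_n$ be its renewal mass function. By the renewal theorem, $u_n\to\bar u>0$. When all weights equal $v$ we have $W_n=e^{an}u_n/v$. In that environment Lemmas \ref{replica} and \ref{contract} show that $T_p\cX$ has diameter $O(e^{-cp})$, for $p$ in an arithmetic progression.

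Fix $m\geq1$ and let $n=2p+m+1$. Give the sites $p+1$ and $p+m+1$ weights $b,b'\in\{v,v'\}$, and give all other sites the weight $v$. Write $N^{bb'}$ for the resulting function $N_n$, and put
\[
R=\frac{N^{v'v'}N^{vv}}{N^{v'v}N^{vv'}} .
\]
The last $p$ weights equal $v$, so the four values of $\psi(T_ng_*)$ differ by $o(1)$ as $p\to\infty$. By \eqref{rigid}, $R(g_*)^{is}\to1$.

The first $p$ weights also equal $v$. Factor $N^{bb'}(g)$ as $N_p(g)$ times a function of $T_pg$. The first factor cancels in $R$, and the logarithm of the second has Lipschitz constant at most $Cn^C$. Hence $R(g_*)/R(g_0)\to1$.

Finally, $N^{bb'}(g_0)/N^{vv}(g_0)$ is the mean of $(b/v)^{\delta}(b'/v)^{\delta'}$. Here $\delta$ and $\delta'$ indicate whether the renewal with mass function $u$, conditioned to contain $n+1$, contains the two marked sites. As $p\to\infty$, the means of $\delta$ and $\delta'$ tend to $\bar u$, and the mean of $\delta\delta'$ tends to $\bar uu_m$. With $y=v'/v-1\neq0$, we obtain
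\[
R(g_0)\to R_m=1+\frac{y^2\,\bar u\,(u_m-\bar u)}{(1+y\bar u)^2}.
\]
So $R_m^{is}=1$ for every $m$. Since $R_m\to1$, we must have $u_m=\bar u$ for all large $m$. Then $\sum u_mz^m$ is rational, and by the renewal equation so is $\sum K(n)z^n$. This is impossible, because the latter series has radius of convergence $1$ and is bounded in the unit disc.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{exact}]
An isolated simple eigenvalue of a holomorphic family, and its eigenprojection, depend holomorphically on the parameter \cite[Chapter VII]{Kato}. Since $\E W_{n+1}^z=K(1)^z\cL_z^n1(g_0)$, Lemma \ref{spectral} gives \eqref{quasi} and the analyticity of $\Lambda$ and $\Gamma$. We have $\Gamma(t)>0$ because $\cL_t^n1\asymp\rho^n$.

Let $Q_n$ be the probability with density $W_n^t/\E W_n^t$. Put $x=\Lambda'(t)$ and $X_n=\ln W_n-nx$, and let $\chi_n$ be the characteristic function of $X_n$ under $Q_n$. By Lemma \ref{spectral} and the continuity of $s\mapsto\cL_{t+is}$, the function $\chi_n$ tends to $0$ exponentially fast, uniformly on compact subsets of $\R\setminus\{0\}$.

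By \eqref{quasi} and Cauchy's estimates, $\operatorname{Var}_{Q_n}X_n=n\Lambda''(t)+O(1)$. If $\Lambda''(t)$ were $0$, we would have $|\chi_n(s)|\geq1-Cs^2$ for all $n$, contradicting the decay of $\chi_n$. So $\Lambda''(t)>0$.

It follows that $\chi_n(s/\sqrt n)\to e^{-\Lambda''(t)s^2/2}$, and that $|\chi_n(s)|\leq Ce^{-cns^2}$ on each compact interval. By Fourier inversion and dominated convergence,
\begin{equation}\label{local}
\sqrt{2\pi n\Lambda''(t)}\;Q_n[f(X_n)]\to\int f
\end{equation}
for every continuous integrable $f$ whose Fourier transform has compact support. The left side is also bounded uniformly over the translates of $f$. As in the classical local limit theorem \cite[Chapter 10]{Br}, \eqref{local} then holds for all Riemann integrable $f$ with compact support, and $\sqrt n\,Q_n(X_n\in[y,y+1])$ is bounded uniformly in $n$ and $y$. So \eqref{local} holds for $f(y)=e^{-ty}\mathbf 1_{\{ty\geq0\}}$ when $t\neq0$. For this $f$, the probability in \eqref{BR} equals $e^{-ntx}\,\E W_n^t\;Q_n[f(X_n)]$, which proves \eqref{BR}.

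Replacing $W_n$ by $Z_n$ multiplies $\chi_n(s)$ by $\E w^{t+is}/\E w^t$. This factor is continuous, has modulus at most $1$ and equals $1$ at $s=0$, so the same proof applies.
\end{proof}

%%%%%%% section
\section{The delocalized phase: proof of Theorem \ref{sing}}

We show that near its threshold the moment of order $t$ behaves like a homogeneous pinning model with kernel $K(n)^t$. The main input is that moments of lower order are strictly subcritical.

For $s>1/(1+\alpha)$ put $\sigma=\min(1,s)$, $\|X\|_s=(\E|X|^s)^{1/s}$ and $|X|_s=\|X\|_s^\sigma$. The quantity $|X|_s$ is subadditive, and it is multiplicative on independent variables. Note that $\sigma(1+\alpha)>1$, so $\sum_mK(m)^\sigma<\infty$. For $p>1/t_+$ let
\[
\Psi(p,h)=p\,\Lambda(1/p,h)=\lim_{n\to\infty}\frac1n\ln\|Z_n\|_{1/p}\geq0,\qquad
H(p)=\sup\{h:\Psi(p,h)=0\}.
\]

\begin{lem}\label{curve}
The function $\Psi$ is convex. The function $H$ is finite, concave and non-decreasing, and it equals $h_c$ on $[1+\alpha,\infty)$. If $h<h_c$ and $t_c(h)<t_+$, then $p=1/t_c(h)$ satisfies $H(p)=h$ and $p<1+\alpha$, and both one-sided derivatives of $H$ at $p$ are positive and finite.
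\end{lem}

\begin{proof}
Convexity follows from H\"older's inequality, applied first to $\mathbf E$ and then to $\E$. Also $\Psi$ is non-increasing in $p$ and non-decreasing in $h$. So its zero set is convex, and $H$ is concave and non-decreasing. Theorem \ref{ldp} shows that $H=h_c$ on $[1+\alpha,\infty)$. For $s\in(\frac1{1+\alpha},t_+)$,
\[
\sum_{n\geq0}|Z_n|_s\leq\sum_{k\geq0}\Big(|w|_s\sum_mK(m)^\sigma\Big)^k,
\]
which is finite when $h$ is negative enough. So $H$ is finite, and hence continuous.

Let $p=1/t_c(h)$. Then $H\geq h$ to the right of $p$ and $H<h$ to its left, so $H(p)=h<h_c$. The remaining assertions follow from concavity.
\end{proof}

The next lemma extends to the whole subcritical region a bound obtained in \cite{DGLT} under a finite-volume criterion. Related quenched results for $h<h_c$ are proved in \cite{Mou,AZ}.

\begin{lem}\label{sub}
If $s\in(\frac1{1+\alpha},t_+)$ and $h<H(1/s)$, then $\|Z_n\|_s\leq CK(n)$ for all $n\geq1$.
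\end{lem}

\begin{proof}
Let $\delta=H(1/s)-h$. Divide the positive integers into blocks $B_1,B_2,\dots$ of length $L$. Restricting to paths that meet each of the first $j$ blocks gives
\[
W_{jL+1}\geq(cK(L))^{j+1}\prod_{i\leq j}V(B_i).
\]
Since $\Lambda(s,h+\delta)=0$, it follows that at parameter $h+\delta$ we have $\|V(B)\|_s\leq C/K(|B|)$ for every interval $B$.

We return to the parameter $h$. The part of $V(B)$ due to paths with at least $k$ points has $\|\cdot\|_s\leq Ce^{-\delta k}/K(|B|)$. By subadditivity, the part due to paths with fewer than $k$ points has $|\cdot|_s\leq|B|D^k$, for a constant $D\geq2$. Take $k=\lceil\eps\ln L\rceil$, where $0<\eps\ln D<\sigma(1+\alpha)-1$. Let $V_j$ be the part of $V((0,jL])$ due to paths that meet all $j$ blocks. Such paths have at least $j$ points, so
\begin{equation}\label{small}
K(L)^\sigma\sum_{j\geq1}|V_j|_s\leq C\sum_{j\geq1}\big(j^\kappa e^{-\delta\max(j,k)}\big)^\sigma+K(L)^\sigma k^2LD^k\xrightarrow[L\to\infty]{}0 .
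\end{equation}

Now classify the paths in $Z_n$ by the set of blocks they meet, and split this set into maximal runs of consecutive blocks. A run of $j$ blocks contributes at most a copy of $V_j$, and different runs give independent copies. A jump over $i\geq1$ empty blocks contributes at most $C_0K(iL)$. By Potter's bounds, $\sum_{i\geq1}K(iL)^\sigma\leq CK(L)^\sigma$. Each set of blocks arises for at most $L$ values of $n$. Summing over the number $q$ of runs, we get
\[
\sum_{n\geq1}|Z_n|_s\leq CL\sum_{q\geq1}\Big(\sum_j|V_j|_s\Big)^q\big(CK(L)^\sigma\big)^{q-1}.
\]
By \eqref{small} this is finite for large $L$.

Let $Z_{n,k}$ be the part of $Z_n$ due to paths with $k$ jumps. The summability just proved, applied at $h+\delta/2$, gives $\sum_n|Z_{n,k}|_s\leq Ce^{-ck}$. A path with $k$ jumps has one of length $m\geq n/k$, and then $K(m)\leq Ck^\kappa K(n)$ by \eqref{K1}. Splitting the path at this jump yields
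\[
|Z_{n,k}|_s\leq C\big(k^\kappa K(n)\big)^\sigma\sum_{k_1+k_2=k-1}\ \sum_{l,l'\geq0}|Z_{l,k_1}|_s|Z_{l',k_2}|_s\leq CK(n)^\sigma k^{\kappa\sigma+1}e^{-ck}.
\]
It remains to sum over $k$.
\end{proof}

From now on fix $h_0<h_c$ with $t=t_c(h_0)<t_+$. By Lemma \ref{curve}, $(1+\alpha)t>1$. Choose $r$ and $s$ with
\[
\tfrac1{1+\alpha}<r<s<t,\qquad r<1,\qquad s>t-1 .
\]
By Lemma \ref{curve} again, we can choose $h_1\in(h_0,H(1/s))$ with $\Lambda(t,h_1)<1$. Apply Lemma \ref{sub} at $h_1$. Together with $W_m\geq K(m)$ and Jensen's inequality, it gives, uniformly in $h\in[h_0,h_1]$,
\begin{equation}\label{lower}
\sum_{n\geq0}\E Z_n^r\leq C,\qquad\E W_m^{t-1}\asymp K(m)^{t-1}.
\end{equation}

All estimates below are uniform over $h\in[h_0,h_1]$ and $\lambda\in(\Lambda(t,h),1]$. Put $Y_n=Z_0+\dots+Z_n$, $Y_{-1}=0$, and
\[
\Sigma_\theta=\sum_{n\geq0}e^{-\lambda n}\,\E\big[Y_n^t\,(Z_n/Y_n)^\theta\big]\qquad(\theta>0).
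\]
These sums are finite. The one of interest is $\Sigma_t=\sum_ne^{-\lambda n}\E Z_n^t$.

\begin{lem}\label{ladder}
We have $\Sigma_t\asymp\Sigma_1$.
\end{lem}

\begin{proof}
Let $\nu_j=\inf\{n:Y_n\geq2^j\}$ for $j\geq0$. Decompose each path at its last point not exceeding $\nu_j$. By \eqref{K1}, $Z_n\leq C_0Y_{\nu_j}Z(\nu_j,n)$ for $n\geq\nu_j$. So if $2^j\leq Y_n<2^{j+1}$, then $Y_n^{t-r}Z_n^r\leq C2^{jt}Z(\nu_j,n)^r$. As $\nu_j$ is a stopping time of the i.i.d. weights, \eqref{lower} gives
\begin{align*}
\Sigma_r&\leq C\,\E\sum_{j\geq0}2^{jt}e^{-\lambda\nu_j}
=C(1-e^{-\lambda})\,\E\sum_{n\geq0}e^{-\lambda n}\sum_{j:\,2^j\leq Y_n}2^{jt}\\
&\leq C(1-e^{-\lambda})\sum_{n\geq0}e^{-\lambda n}\E Y_n^t
=C\sum_{n\geq0}e^{-\lambda n}\E[Y_n^t-Y_{n-1}^t]\leq C\Sigma_1 .
\end{align*}
The last step uses $Y_n^t-Y_{n-1}^t\leq\max(1,t)Y_n^{t-1}Z_n$.

The function $\theta\mapsto\Sigma_\theta$ is non-increasing and log-convex. If $t\leq1$, then $\Sigma_1\leq\Sigma_t\leq\Sigma_r\leq C\Sigma_1$. If $t>1$, write $1=ar+(1-a)t$ with $a\in(0,1)$. Then $\Sigma_t\leq\Sigma_1\leq(C\Sigma_1)^a\Sigma_t^{1-a}$, and the lemma follows.
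\end{proof}

The next inequalities play the same role as those for the susceptibility in mean-field percolation \cite{AN}.

\begin{lem}\label{diff}
We have $\partial_h\Sigma_t\asymp\Sigma_t^2$ and $-\partial_\lambda\Sigma_t\asymp\Phi'(\lambda)\,\Sigma_t^2$.
\end{lem}

\begin{proof}
Let $n=l+m+k$ with $l,k\geq0$ and $m\geq1$. Let $Z'_j$ and $Y'_j$ be the analogues of $Z_j$ and $Y_j$ built from the reversed weights $w_{n-1},w_{n-2},\dots$ The paths in $W_n$ that jump from $l$ to $l+m$ have total weight $Z_lK(m)Z'_k$. The derivative in $h$ counts the jumps of a path, and their lengths add up to $n$. The series $\Sigma_t$ converges geometrically, so we may differentiate it term by term. We obtain
\[
\partial_h\Sigma_t=t\,\E[w^t]\,D_0,\qquad-\partial_\lambda\Sigma_t=\E[w^t]\,D_1,
\]
where
\[
D_i=\sum_{l,m,k}m^i\,e^{-\lambda(l+m+k)}\,\E\big[W_{l+m+k}^{t-1}\,Z_lK(m)Z'_k\big].
\]
Decompose an arbitrary path at its last point not exceeding $l$ and its first point not below $l+m$. By \eqref{K1},
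\[
Z_lK(m)Z'_k\leq W_n\leq C_0^2\,Y_l\,W(l,l+m)\,Y'_k .
\]
In each bound the three factors depend on disjoint sets of weights. The map $y\mapsto y^{t-1}$ is monotone, so $D_i$ lies between
\[
\Sigma_t^2\sum_mm^ie^{-\lambda m}K(m)^t
\qquad\text{and}\qquad
C_0^{2(t-1)}\,\Sigma_1^2\sum_mm^ie^{-\lambda m}K(m)\,\E W_m^{t-1}.
\]
These two quantities are comparable, by \eqref{lower} and Lemma \ref{ladder}. Finally, $\sum_mm^ie^{-\lambda m}K(m)^t$ is of order $1$ for $i=0$ and equals $\Phi'(\lambda)$ for $i=1$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{sing}]
Let $f(\lambda,h)=1/\Sigma_t$. By Lemma \ref{diff},
\[
-\partial_hf\asymp1,\qquad\partial_\lambda f\asymp\Phi'(\lambda).
\]
Take $h\in(h_0,h_1]$ and $\lambda=\Lambda(t,h)$, which is positive since $H(1/t)=h_0$. By convexity, $\Lambda(t,h')<\lambda$ for $h'\in[h_0,h)$. As $t>t_c(h)$, \eqref{quasi} shows that the series $\Sigma_t$ diverges at $(\lambda,h)$. By monotone convergence, $f(\lambda,h')\to0$ as $h'\uparrow h$. Integrating in $h'$ gives
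\[
f\big(\Lambda(t,h),h_0\big)\asymp h-h_0 .
\]
Letting $h\downarrow h_0$ shows that $f(0+,h_0)=0$. Integrating in $\lambda$ then gives $f(\lambda,h_0)\asymp\Phi(\lambda)$. This proves the second estimate in \eqref{singeq}.

For the first, let $p=1/t$. By Lemma \ref{curve}, there is $C$ such that, for small $\delta>0$, the function $\Psi$ vanishes at $(p+\delta,h_0+2\delta/C)$ and at $(p-2\delta,h_0-C\delta)$. Convexity at midpoints gives
\[
2\,\Psi(p,h_0+\delta/C)\leq\Psi(p-\delta,h_0)\leq\tfrac12\Psi(p,h_0+C\delta).
\]
Take $\delta=1/t-1/(t+u)\asymp u$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$, so a bounded factor in its argument changes it by at most a bounded factor. The first estimate therefore follows from the second.

Finally, $\Phi(\lambda)/\lambda\to\sum_nnK(n)^t$ as $\lambda\downarrow0$. By \eqref{singeq}, the right derivative $x_c$ of $\Lambda(\cdot,h_0)$ at $t$ is positive if and only if this sum is finite. Since $\Lambda(\cdot,h_0)$ vanishes on $(-\infty,t]$, we have $J(x)=tx$ exactly for $x\in[0,x_c]$.
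\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.} 36 (1984).

\bibitem{AZ} K. S. Alexander and N. Zygouras. Path properties of the disordered pinning model in the delocalized regime. \emph{Ann. Appl. Probab.} 24 (2014).

\bibitem{BRao} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BG} T. Bodineau and G. Giacomin. On the localization transition of random copolymers near selective interfaces. \emph{J. Stat. Phys.} 117 (2004).

\bibitem{Br} L. Breiman. \emph{Probability}. Addison-Wesley, 1968.

\bibitem{CdH} D. Cheliotis and F. den Hollander. Variational characterization of the critical curve for pinning of random polymers. \emph{Ann. Probab.} 41 (2013).

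\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{DGLT} B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli. Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.} 287 (2009).

\bibitem{G} G. Giacomin. \emph{Random Polymer Models}. Imperial College Press, 2007.

\bibitem{GT} G. Giacomin and F. L. Toninelli. The localized phase of disordered copolymers with adsorption. \emph{ALEA} 1 (2006).

\bibitem{GTs} G. Giacomin and F. L. Toninelli. Smoothing effect of quenched disorder on polymer depinning transitions. \emph{Comm. Math. Phys.} 266 (2006).

\bibitem{GZ} G. Giacomin and M. Zamparo. Concentration and fluctuation phenomena in the localized phase of the pinning model. arXiv:2405.16991.

\bibitem{GZ2} G. Giacomin and M. Zamparo. Pinning models with contact number constraint: the effect of disorder. arXiv:2507.10707.

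\bibitem{H} H. Hennion. Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens. \emph{Proc. Amer. Math. Soc.} 118 (1993).

\bibitem{HH} H. Hennion and L. Herv\'e. \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Lecture Notes in Math. 1766, Springer, 2001.

\bibitem{dHZ} F. den Hollander and M. Zamparo. Quenched large deviations in renewal theory. arXiv:2309.07502.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{LP} \'E. Le Page. Th\'eor\`emes limites pour les produits de matrices al\'eatoires. In \emph{Probability Measures on Groups}, Lecture Notes in Math. 928, Springer, 1982.

\bibitem{LW} Q. Liu and F. Watbled. Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. \emph{Stochastic Process. Appl.} 119 (2009).

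\bibitem{Mon} C. Monthus. Strong disorder renewal approach to DNA denaturation and wetting: typical and large deviation properties of the free energy. arXiv:1611.00501.

\bibitem{Mou} J.-C. Mourrat. On the delocalized phase of the random pinning model. In \emph{S\'eminaire de Probabilit\'es XLIV}, Springer, 2012.

\bibitem{T} F. L. Toninelli. Disordered pinning models and copolymers: beyond annealed bounds. \emph{Ann. Appl. Probab.} 18 (2008).

\bibitem{W} F. Watbled. Concentration inequalities for disordered models. \emph{ALEA} 9 (2012).

\end{thebibliography}

\end{document}
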